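# Permanent Negative Transfer in Infinite Width Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that pre-training on finitely many examples can cause negative transfer that no amount of target data repairs. We study two-layer ReLU networks at infinite width, with Gaussian initialization, no biases and no weight decay, trained by the small-step limit of gradient descent. We first consider cross-entropy pre-training on $\nu_1D$ random inputs in dimension $D$, with $\nu_1<1$ and two classes of comparable size. At any fixed positive training time and rescaled richness, with high probability the neurons end up supported on a fraction $O(D^{-1/20})$ of all directions. For the square loss, six orthonormal examples empty an open set of directions at every richness.

In both cases, lazy fine-tuning has a positive loss floor on every nonzero even polynomial and learns nothing on some smooth targets. The untrained network learns all of these targets. Finally, we construct fourteen source examples that, at large finite richness and with early stopping, make a degree-four polynomial exactly orthogonal to every hidden feature.

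## 1 Introduction

Pre-training is meant to reduce the amount of data that a downstream task needs. It can also increase it, and a theory of transfer should say how large this increase can be.

Lauditi, Bordelon and Pehlevan (2026), henceforth LBP, develop a theory of transfer for infinite width feature learning networks. In their linear models, finite source data multiply the fine-tuning loss by a bounded factor, so the harm disappears once there are $D$ target examples. A loss floor arises only in the limit of infinite richness. One might hope to extend these conclusions to their nonlinear model. An infinite Gaussian layer has neurons in every direction, including arbitrarily slow ones, so its kernel seems bound to remain universal after a finite time.

We show that this extension is impossible for ReLU networks trained by the small-step limit of gradient descent. Our contributions are the following:

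- For random inputs, cross-entropy loss, comparable class sizes and LBP's proportional scaling with $\nu_1<1$, pre-training empties almost all directions of weight space (Result 1).
- For the square loss, six examples empty an open set of directions at every richness, and further training on them never refills it (Result 2).
- Empty directions give lower bounds on the fine-tuning loss that hold for every target sample size (Result 3).
- At large finite richness and with early stopping, fourteen examples make a low-degree target completely unlearnable by fine-tuning. Without pre-training, polynomially many samples suffice (Result 4).

### 1.1 Related Works

**Support of Mean-Field Networks.** Global convergence proofs rely on training preserving the spread of the neurons. Under suitable assumptions, this holds for differentiable activations (Chizat and Bach, 2018) and for ReLU with a regular population of inputs (Wojtowytsch, 2020).

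**Alignment on Finite Data.** Maennel et al. (2018) and Williams et al. (2019) describe how activation boundaries attract and repel neurons. Boursier et al. (2022) use the freezing of inactive coordinates for orthogonal inputs. We use both ideas.

The closest work is Boursier and Flammarion (2025). On a three-point dataset with small initialization, they show that ReLU neurons can lose their spread and reach a spurious stationary point, even at infinite width. They require each readout to be at least as large as the norm of its input weights. This fixes the signs of the readouts and excludes the slow neurons of a Gaussian layer. Results 1 and 2 control these neurons, need no small initialization, and include random high-dimensional data. Shevchenko et al. (2022) and Liang et al. (2026) obtain piecewise linear predictors by a different mechanism, noisy training with weight decay.

**Negative Transfer.** Tahir et al. (2025) analyze negative transfer in deep linear networks. Nwemadji et al. (2026) and Zhao et al. (2026) show that pre-training can delay adaptation in single-index and two-neuron models. Our obstruction concerns which functions an infinite layer can still represent.

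## 2 Model and Transfer Learning Definitions

### 2.1 Pre-training at Infinite Width

We absorb LBP's factor $D^{-1/2}$ into the inputs, which lie on the unit sphere $\mathbb S\subset\mathbb R^D$, $D\ge3$. Let $\phi(h)=\max(h,0)$. A neuron starts at $(w_0,z_0)\sim\mathcal N(0,I_{D+1})$, and $\langle\cdot\rangle$ averages over neurons. At richness $\gamma_1$, the predictor after $n$ steps is $f_n(x)=\gamma_1^{-1}\langle z_n\phi(w_n\cdot x)\rangle$.

On source data $(x_\mu,y_\mu)_{\mu\le P_1}$, the dynamics are
$$w_{n+1}=w_n+\eta\gamma_1z_nV_n(w_n),\qquad z_{n+1}=z_n+\eta\gamma_1G_n(w_n),\tag{1}$$
$$G_n(w)=\sum_\mu\Delta_{\mu,n}\phi(w\cdot x_\mu),\qquad V_n(w)=\sum_\mu\Delta_{\mu,n}\mathbf 1\{w\cdot x_\mu>0\}\,x_\mu .$$
The residual is $\Delta_{\mu,n}=y_\mu-f_n(x_\mu)$ for the square loss and $\Delta_{\mu,n}=y_\mu/(1+e^{y_\mu f_n(x_\mu)})$ for cross-entropy. This is the Euler scheme for the equations in LBP's Result 1. As there, residuals are summed over examples.

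A **pre-trained law** is any weak limit point of the law of $(w_{\bar n},z_{\bar n})$ as $\eta\to0$ with $\bar n\eta=t_1$.

Such limit points exist because the residuals are bounded uniformly in small $\eta$. This is immediate for cross-entropy. For the square loss it follows by induction, since one step increases $\langle|w|^2+z^2\rangle$ by $4\eta\gamma_1^2\Delta\cdot f+O(\eta^2)\le\eta\gamma_1^2|y|^2+O(\eta^2)$. Consequently, for a constant $C$ independent of $\eta$,
$$\max_{n\le\bar n}|(w_n,z_n)|\le C|(w_0,z_0)|.\tag{2}$$

The set of **surviving directions** is the smallest closed set $S=-S\subset\mathbb S$ such that $w\in\mathbb RS$ almost surely under the pre-trained law. We write $\operatorname{vol}$ for the uniform probability measure on $\mathbb S$.

### 2.2 Fine-Tuning

Target inputs are uniform on $\mathbb S$ and target labels are noiseless. Following LBP, fine-tuning means lazy learning on the target task ($\gamma_2\to0$). Training the readout produces a predictor in
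$$\mathcal F_0=\overline{\operatorname{span}}\{\phi(w\cdot x):w\in S\}\subset L^2(\mathbb S).$$
Using the full tangent kernel produces one in
$$\mathcal F=\overline{\operatorname{span}}\{\mathbf 1\{w\cdot x>0\}\,(v\cdot x):w\in S,\ v\in\mathbb R^D\}\supset\mathcal F_0.$$
For every sample size $P_2$, ridge and stopping time, the relative test loss on a target $y$ is therefore at least
$$\mathcal L_*(y)=\operatorname{dist}(y,\mathcal F)^2/\|y\|^2 .$$
The zero predictor has relative loss $1$.

### 2.3 Lower Bounds and Examples

**Result 1 (Finite source data empty almost all of weight space).** *Fix $\nu_1\in(0,1)$, $\tilde\gamma_1>0$, $t_1>0$ and $\vartheta\in(0,\frac12]$. Draw $P_1=\lfloor\nu_1D\rfloor$ inputs independently and uniformly from $\mathbb S$, and set $\gamma_1=\tilde\gamma_1/\sqrt D$. With probability tending to one as $D\to\infty$, the following holds for every choice of labels $\pm1$ with at least $\vartheta P_1$ examples in each class. Every law pre-trained with cross-entropy satisfies*
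$$\operatorname{vol}(S)\le C\,D^{-1/20},\qquad C=C(\nu_1,\tilde\gamma_1,t_1,\vartheta).$$

The labels may depend on the inputs, for instance through a linear teacher $y_\mu=\operatorname{sign}(\beta_s\cdot x_\mu)$. The proof is in Appendices A and B.

**Result 2 (Six examples suffice at every richness).** *Let $D\ge6$. Pre-train with the square loss on $x_\mu=e_\mu$ and $y_\mu=(-1)^{\mu+1}$, $\mu\le6$. For all $\gamma_1,t_*>0$, there is a nonempty open subset of $\mathbb S$ that is disjoint from $S$ for every $t_1\ge t_*$.*

The open set does not depend on $t_1$, so it is also empty under any weak limit as $t_1\to\infty$. The proof is in Appendix C.

**Result 3 (Empty directions make negative transfer permanent).** *Without pre-training, ridgeless regression with either the feature kernel or the tangent kernel has expected loss tending to zero as $P_2\to\infty$, for every smooth even target. If pre-training gives $S\ne\mathbb S$, then:*

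1. *$\mathcal L_*(y)>0$ for every even polynomial $y$ that is nonzero on $\mathbb S$.*
2. *There is an infinite-dimensional space of smooth even targets whose nonzero elements have $\mathcal L_*(y)=1$.*
3. *For a uniformly random unit-norm spherical harmonic $Y_k$ of even degree $k$,*
$$\liminf_{k\to\infty}\mathbb E\,\mathcal L_*(Y_k)\ge(1-\operatorname{vol}(S))^2 .$$

*Moreover, suppose $\mathcal L_*(y)=1$ and the output is recentered to zero at time $t_1$, as in LBP's Appendix B. Then training on the population square loss of $y$ moves no neuron, at any target richness $\gamma_2$.*

In the setting of Result 1, the bound in part 3 is $1-O(D^{-1/20})$. The proof is in Appendix D.

**Result 4 (A low-degree target can be lost completely).** *Let $D\ge4$. Pre-train with the square loss on the following fourteen examples.*

| Inputs | Label |
|---|---|
| $(\pm e_i\pm e_3)/\sqrt2$, $i=1,2$ | $\sqrt2$ |
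| $\pm e_1,\ \pm e_2$ | $4$ |
| $\pm e_3$ | $-3$ |

*Let $\tau\ge10$, $\gamma_1\ge200e^{20\tau}$ and $t_1=\tau/\gamma_1$. Then the polynomial $w_3(w_1^2-w_2^2)$, where subscripts denote coordinates, vanishes on $S$. Consequently:*

1. *The target $x_3x_4(x_1^2-x_2^2)$ is orthogonal to $\mathcal F_0$.*
2. *Some even polynomial of degree six has $\mathcal L_*=1$.*

*Without pre-training, ridgeless regression learns these targets with expected relative loss $O(D^4/\sqrt{P_2})$ and $O(D^6/\sqrt{P_2})$, respectively.*

The constants are not optimized, but they do not depend on $D$. The proof is in Appendix E.

## 3 Transfer Learning Phenomenology

**Why slow neurons do not preserve universality.** Each source example puts a crease in $G_n$ along its activation boundary. Consider a point where a valley crosses a ridge. A neuron with $z>0$ is pushed away from the valley, and one with $z<0$ is pushed away from the ridge. To finish near the crossing, a neuron must keep $z$ near zero. This is impossible where $G_n\neq0$, because $G_n$ drives $z$. For random data, we show that a typical direction lies close to such a crossing.

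**Finite versus infinite source data.** Suppose the source is a population with bounded density and bounded residuals. Then $V$ is locally Lipschitz away from the origin. The flow conserves $|w|^2-z^2$, so it is a homeomorphism of the cone $\{|w|>|z|\}$, and $S=\mathbb S$ (compare Wojtowytsch, 2020). The floors above thus come from the discreteness of the source data.

**Richness.** In LBP's linear models, a floor requires $\tilde\gamma_1\to\infty$. In Results 1 and 2, every positive richness produces one.

## 4 Discussion and Conclusion

For ReLU networks, the loss after fine-tuning admits no general bound by a multiple of the loss without pre-training. The latter can tend to zero while the former never falls below the loss of the zero predictor.

Several limitations remain. We do not estimate the floors on low-degree polynomials under Results 1 and 2, and they may be very small. Result 4 gives the largest possible floor, but needs designed data, large richness and early stopping. Result 1 does not cover the square loss or $\nu_1\ge1$. Our statement about rich target training concerns the population loss, and sampling noise may let the network escape. Finally, we treat limits of gradient descent. Other solutions of the subgradient inclusion, in which neurons rest on repelling boundaries, are not covered.

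## Appendix A: No Neuron Ends Where a Ridge Crosses a Valley

Write $\gamma=\gamma_1$ and $s_n=\eta\gamma z_n$. The *length* of a set of steps is $\sum|s_n|$. Let $\operatorname{sg}(h)=1$ for $h>0$ and $\operatorname{sg}(h)=-1$ otherwise.

**Lemma 1.** *Suppose $|V_n|\le V_{\max}$ everywhere. Let $B=B(w_*,R)$, $b\in(0,1]$, $\tau\in(0,t_1]$ and $\Gamma,\varepsilon>0$. Suppose there are source inputs $x_+,x_-$ such that, for all $w\in B$ and all steps $n$ in the last $\tau$ units of time:*

- *(a) $G_n(w)$ has one fixed sign, and $|G_n(w)|\ge\Gamma$;*
- *(b) $b\le\pm\operatorname{sg}(w\cdot x_\pm)\,x_\pm\cdot V_n(w)\le1$;*
- *(c) $|w_*\cdot x_\pm|\le\varepsilon$.*

*Put $\ell=6\varepsilon/b^2$, and assume*
$$\varepsilon+V_{\max}\ell<R/2,\qquad \ell<\gamma^2\Gamma\tau^2/20.\tag{3}$$
*If $\eta/\tau$ is sufficiently small, no trajectory of (1) with $V_{\max}\max_n|s_n|<R/2$ ends in $B(w_*,\varepsilon)$.*

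*Proof.* Suppose one does. Consider its longest final segment that lies in $B$ and within the time window. By (a), $z_n$ is monotone there, so the segment consists of at most two phases in which $z_n$ has constant sign. We take $z_n\ge0$ in the last phase. The other case exchanges $x_+$ and $x_-$.

By (b), each step of the last phase increases $|w_n\cdot x_+|$ by at least $b|s_n|$. The final value is at most $2\varepsilon$, so this phase has length at most $2\varepsilon/b$. At its beginning, therefore, $|w_n\cdot x_-|\le2\varepsilon+2\varepsilon/b$. Each step of the earlier phase increases $|w_n\cdot x_-|$ by at least $b|s_n|$. The total length is thus at most $4\varepsilon/b+2\varepsilon/b^2\le\ell$.

By (3), the segment starts within $R/2$ of $w_*$. Any preceding iterate also lies in $B$, so by maximality the segment fills the whole window. On the window, $z_n$ is monotone with speed at least $\gamma\Gamma$. Up to rounding, $|z_n|\ge\gamma\Gamma\tau/4$ throughout its first or its last quarter. The length is then at least $(1-O(\eta/\tau))\gamma^2\Gamma\tau^2/16$, contradicting (3). ∎

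## Appendix B: Random Source Data

Write $P=P_1$. Let $X$ have rows $x_\mu$, and put $K=XX^\top$. With probability tending to one:

- **(K1)** $c_0I\preceq K\preceq C_0I$, for positive constants depending on $\nu_1$.
- **(K2)** $|K_{\mu\kappa}|\le P^{-0.49}$ for all $\mu\ne\kappa$.
- **(K3)** Each row has at least $P/2$ off-diagonal entries with $K_{\mu\kappa}^2\ge1/(4D)$.

Property (K1) follows from the extreme singular values of a Gaussian matrix, after normalizing its rows. Property (K2) follows from spherical concentration and a union bound. For (K3), condition on $x_\mu$ and use Hoeffding's inequality with $\mathbb P(|\mathcal N(0,1)|\ge\frac12)>0.6$.

Fix such inputs and admissible labels. Take $P$ large and $\eta\le1/P$. In B.1 and B.2, the constants $c,C$ depend only on $\nu_1,\tilde\gamma_1,t_1,\vartheta$. Note that $|\Delta_{\mu,n}|\le1$, $\gamma\asymp P^{-1/2}$ and $|V_n|\le V_{\max}:=\sqrt{C_0P}$.

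### B.1 The residuals vary slowly

Here $f_n$ and $\Delta_n$ denote vectors in $\mathbb R^P$, and $\|\cdot\|$ is the $L^2$ norm over neurons.

**Lemma 2.** *For all $n\le\bar n$, we have $|f_n|\le C\sqrt P$. For $\bar n/2\le n<\bar n$,*
$$|\Delta_{n+1}-\Delta_n|\le C\eta\sqrt P,\qquad|\mathbf 1\cdot(\Delta_n-\Delta_{\bar n})|\le C+C(\bar n-n)\eta\sqrt P.$$

*Proof.* Put $m=(2\pi)^{-1/2}$, $\psi_n=\phi(Xw_n)-m\mathbf 1$ and
$$Q_n=1+\|w_n-w_0\|+\|z_n-\langle z_n\rangle\|.$$
Since $\langle\psi_0\rangle=0$, the Gaussian Poincaré inequality gives $\|a\cdot\psi_0\|\le\sqrt{C_0}|a|$ for every $a\in\mathbb R^P$. Also $|\psi_n-\psi_0|\le\sqrt{C_0}|w_n-w_0|$. Hence, for every scalar neuron variable $\xi$,
$$\|a\cdot\psi_n\|\le CQ_n|a|,\qquad|\langle\xi\psi_n\rangle|\le CQ_n\|\xi\|.\tag{4}$$
The second bound follows from the first by duality.

*Step 1: boundedness.* We have $G_n(w_n)=m\mathbf 1\cdot\Delta_n+\Delta_n\cdot\psi_n$. Its mean $U_n$ satisfies $\|G_n(w_n)-U_n\|\le CQ_n\sqrt P$. As long as $|\langle z_n\rangle|\le1$, equation (1) gives $Q_{n+1}\le(1+C\eta)Q_n$, and so $Q_n\le C$.

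During this time, write $f_n=\bar f_n\mathbf 1+\gamma^{-1}\langle z_n\psi_n\rangle$, where $\bar f_n=m\langle z_n\rangle/\gamma$. By (4), the second term has norm at most $C\sqrt P$. Moreover,
$$\bar f_{n+1}-\bar f_n=\eta mU_n,\qquad U_n=m\mathbf 1\cdot\Delta_n+O(\sqrt P),\qquad|U_n|\le P.$$

Suppose $\bar f_n\ge C_1$ for a large constant $C_1$. Then all but $\vartheta P/8$ outputs exceed $C_1/2$. The negative class forces $\mathbf 1\cdot\Delta_n\le-\vartheta P/4$, so $U_n<0$. The case $\bar f_n\le-C_1$ is symmetric. By induction, $|\bar f_{n+1}|\le C_1+1$, and hence $|\langle z_{n+1}\rangle|\le C\gamma<1$. The bounds therefore persist until $\bar n$, and $|f_n|\le C\sqrt P$.

*Step 2: increments.* Put $M_n=m\mathbf 1+\langle\psi_n\rangle$, so that $U_n=\Delta_n\cdot M_n$. Equation (1) gives $\|\psi_{n+1}-\psi_n\|\le C\eta$. Together with (4), this gives, in Euclidean norm,
$$f_{n+1}-f_n=\eta\langle G_n(w_n)\phi(Xw_n)\rangle+\gamma^{-1}\langle z_{n+1}(\psi_{n+1}-\psi_n)\rangle=\eta U_nM_n+O(\eta\sqrt P).\tag{5}$$

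By the mean value theorem, $\Delta_{n+1}-\Delta_n=-\Lambda_n(f_{n+1}-f_n)$, where $\Lambda_n$ is diagonal with entries in $(0,\frac14]$. On at least half the indices, both $f_n$ and $f_{n+1}$ are bounded by a constant and $M_n\ge m/2$. Thus $cP\le M_n^\top\Lambda_nM_n\le P$. It follows that
$$U_{n+1}=(1-\eta M_n^\top\Lambda_nM_n)U_n+O(\eta P),\qquad\text{so}\qquad|U_n|\le Pe^{-cPn\eta}+C.$$

For $n\ge\bar n/2$ we obtain $|U_n|\le C$, and (5) gives the first increment bound. The second follows from $m\mathbf 1\cdot\Delta_n=U_n-\Delta_n\cdot\langle\psi_n\rangle$, since the last term changes by $O(\eta\sqrt P)$ per step. ∎

### B.2 A typical point is near a crossing

**Lemma 3.** *Let $w_*\sim\mathcal N(0,I_D)$. With probability at least $1-CP^{-1/20}$, the hypotheses of Lemma 1 hold with a constant $b>0$ and*
$$\varepsilon=P^{-0.9},\qquad R=P^{-0.39},\qquad\tau=P^{-0.1},\qquad\Gamma=P^{0.45}.$$

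*Proof.* Condition (3) holds for large $P$, because $V_{\max}\ell=O(P^{-0.4})$ and $\gamma^2\Gamma\tau^2\asymp P^{-0.75}$. The residuals are deterministic, so all probabilities below concern $w_*$.

By (K1), we can write $h:=Xw_*=\sqrt{c_0}\,\xi+\zeta$ with independent $\xi\sim\mathcal N(0,I_P)$ and $\zeta\sim\mathcal N(0,K-c_0I)$. With probability $1-O(1/P)$, we have $|\zeta|^2\le2P$. Given $\zeta$, the gates $\sigma_\kappa=\mathbf 1\{h_\kappa>0\}$ are independent. Define the field that the other examples exert on example $\mu$ by
$$F_{\mu,n}=\sum_{\kappa\ne\mu}K_{\mu\kappa}\Delta_{\kappa,n}\sigma_\kappa,\qquad F_\mu=F_{\mu,\bar n}.$$

*Step 1: many boundaries are ridges and many are valleys.* Condition on such a $\zeta$. The vectors $\zeta$, $f_{\bar n}$ and $\mathbb E[F\mid\zeta]$ have norm $O(\sqrt P)$. Choose a constant $A$ such that all three have entries bounded by $A$ on a set $J$ omitting at most $\vartheta P/2$ indices. On $J$,
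$$y_\mu\Delta_{\mu,\bar n}\ge\delta:=(1+e^A)^{-1},\qquad\operatorname{Var}\sigma_\mu\ge c.$$

By (K1) and (K3), $c\le\operatorname{Var}F_\mu\le C$. By (K2), each summand of $F_\mu$ is at most $P^{-0.49}$ in absolute value. The Berry–Esseen theorem therefore gives
$$\mathbb P\big(y_\mu F_\mu\in[-0.6\delta,-0.4\delta]\big)\ge c\qquad(\mu\in J).$$

Take a smooth function $0\le\chi\le1$ that equals one on this interval and is supported in $[-2\delta/3,-\delta/3]$. For either class, let $\Xi=\sum\chi(y_\mu F_\mu)$, summed over its members in $J$. Then $\mathbb E\,\Xi\ge cP$. Put $g_\mu=y_\mu\chi'(y_\mu F_\mu)$ on these members and $g_\mu=0$ elsewhere. By Taylor's theorem, flipping $\sigma_\kappa$ changes $\Xi$ by at most
$$|((K-I)g)_\kappa|+C\sum_\mu\big((K-I)_{\mu\kappa}\big)^2.$$
By (K1), the squares of these bounds sum to at most $CP$. The Efron–Stein inequality gives $\operatorname{Var}\Xi\le CP$. Hence, with probability $1-O(1/P)$, each class contains at least $cP$ indices $\mu\in J$ with
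$$y_\mu F_\mu\in[-2\delta/3,-\delta/3].\tag{6}$$

*Step 2: most of them persist through the window.* With maxima and sums over the last $\tau$ units of time, Minkowski's inequality and Lemma 2 give
$$\Big(\sum_\mu\max_n|F_{\mu,n}-F_\mu|^2\Big)^{1/2}\le C\sum_n|\Delta_{n+1}-\Delta_n|\le C\tau\sqrt P.$$
The same bound holds for $\Delta_{\mu,n}-\Delta_{\mu,\bar n}$. Discard the $O(\tau^2P)=o(P)$ indices for which either deviation exceeds $\delta/10$.

*Step 3: two of them are close to $w_*$.* The remaining indices are determined by $(\zeta,\sigma)$. Given $(\zeta,\sigma)$, the $h_\mu$ are independent, and $|h_\mu|\le\varepsilon$ has probability at least $c\varepsilon$ for $\mu\in J$. With probability at least $1-2e^{-c\varepsilon P}$, each class therefore has a remaining index with $|h_\mu|\le\varepsilon$. Call the corresponding inputs $x_+$ and $x_-$, according to their labels. This gives (c).

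*Step 4: condition (b).* By Markov's inequality, with probability $1-O(P^{-0.05})$ at most $P^{0.45}$ indices have $|h_\kappa|\le P^{-0.6}$. For any $w\in B(w_*,R)$, at most $C_0R^2P^{1.2}=O(P^{0.42})$ further gates differ from $\sigma$. By (K2), uniformly over the ball and the window,
$$x_\mu\cdot V_n(w)=\Delta_{\mu,n}\mathbf 1\{w\cdot x_\mu>0\}+F_{\mu,n}+O(P^{-0.04}).$$
Together with (6) and Step 2, this gives (b) with $b=\delta/10$.

*Step 5: condition (a).* Given $\zeta$, the sum $G_{\bar n}(w_*)=\sum_\mu\Delta_{\mu,\bar n}\phi(h_\mu)$ has independent terms with bounded third absolute central moments. The terms in $J$ contribute variance at least $cP$. By Berry–Esseen, $|G_{\bar n}(w_*)|\ge2\Gamma$ with probability $1-O(P^{-0.05})$.

Next,
$$G_n(w_*)-G_{\bar n}(w_*)=m\mathbf 1\cdot(\Delta_n-\Delta_{\bar n})+(\Delta_n-\Delta_{\bar n})\cdot(\phi(h)-m\mathbf 1).$$
Unconditionally, $\phi(h)-m\mathbf 1$ has the law of $\psi_0$. Apply (4) to each increment of $\Delta$ and use Lemma 2. The maximum absolute value of this difference over the window then has expectation $O(\tau\sqrt P)=O(P^{0.4})$. It is therefore at most $\Gamma/2$ with probability $1-O(P^{-0.05})$.

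Finally, $G_n$ varies by $O(V_{\max}R)=O(P^{0.11})$ over the ball. This gives (a), and a union bound completes the proof. ∎

### B.3 Proof of Result 1

Let a pre-trained law be the limit along $\eta_j\to0$. For each $j$, Lemma 3 provides a set of points $w_*$ of Gaussian measure at least $1-CP^{-1/20}$. The set of points lying in infinitely many of these sets satisfies the same bound. Fix such a $w_*$ and pass to the corresponding subsequence.

Given the residuals, (1) is positively homogeneous in $(w,z)$. Fix $Z>0$. For small $\eta$, Lemma 1 applied to rescaled trajectories shows that no neuron with $\max_n|z_n|\le Z$ ends in the open set
$$O_Z=\bigcup_{\lambda>1/Z}\lambda B(w_*,\varepsilon).$$
By (2) and the portmanteau theorem, the limiting mass of $O_Z$ is at most $\mathbb P(C|(w_0,z_0)|>Z)$. Letting $Z\to\infty$ shows that the whole open cone over $B(w_*,\varepsilon)$ has mass zero.

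Since $w_*/|w_*|$ is uniform, the support of the neuron directions has volume at most $CP^{-1/20}$. Adding its reflection at most doubles the volume. ∎

## Appendix C: Six Orthonormal Examples

We prove Result 2. Here $w_{\mu,n}$ denotes coordinate $\mu$ at step $n$. The initialization and dynamics are invariant under permutations within each class, and under exchanging the classes while negating $z$. Hence $\Delta_n=d_ny$ for scalars $d_n$.

We have $d_0=1$ and $|d_{n+1}-d_n|=O(\eta)$ on bounded time intervals. So there is $t_0\in(0,t_*]$, independent of small $\eta$, such that $d_n\ge\frac12$ for $n\eta\le t_0$.

Let $A_n=\sum_{j<n}\eta\gamma d_jz_j$. Coordinate $\mu\le6$ changes by $y_\mu(A_{n+1}-A_n)$ while it is positive, and is frozen once it is nonpositive. Define
$$O=\{w:\ w_1,w_2\in(0,\varepsilon),\ \ w_4,w_5\in(-\varepsilon,0),\ \ |w_3-1|<\varepsilon,\ \ |w_6+1|<\varepsilon\}.$$

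Suppose a trajectory ends in $O$. Its first two coordinates were always positive, so
$$w_{1,\bar n}+(A_n-A_{\bar n})>0,\qquad w_{2,\bar n}-(A_n-A_{\bar n})>0.$$
Thus $|A_n-A_{\bar n}|<\varepsilon$ for every $n$, and every coordinate stays within $2\varepsilon$ of its final value. For $\varepsilon\le1/28$, this gives $\sum_\mu y_\mu\phi(w_{\mu,n})\ge1-14\varepsilon\ge\frac12$ at all times.

On $[0,t_0]$, the readout therefore increases at speed at least $\gamma/4$. On the first or last quarter of this interval, it has constant sign and magnitude at least $\gamma t_0/16$, up to rounding. Hence $A_n$ varies by at least $\gamma^2t_0^2/128-O(\eta)$. This is a contradiction if $\varepsilon<\gamma^2t_0^2/300$.

The same argument with coordinates $4,5,6$ excludes $-O$. By homogeneity, the open cones over $O$ and $-O$ are empty. They keep mass zero under weak limits. ∎

## Appendix D: From Empty Directions to Loss Floors

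We prove Result 3. Let $(Tu)(w)=\mathbb E_x[\phi(w\cdot x)u(x)]$, a self-adjoint operator on $L^2(\mathbb S)$. We use the classical spectrum of the cosine transform (see, for example, Bach, 2017). On harmonics of even degree $k$, $T$ acts by a scalar $\lambda_k$, where
$$\lambda_0\asymp D^{-1/2},\qquad\lambda_{k+2}=-\frac{k-1}{k+D+1}\,\lambda_k.$$
At fixed $D$, $|\lambda_k|$ is decreasing and comparable to $(1+k)^{-(D+2)/2}$. So $T$ is a bijection on smooth even functions, and on even polynomials of each bounded degree.

**No pre-training.** The initial feature kernel has integral operator $DT^2$. A smooth even $y$ therefore has squared RKHS norm $\|T^{-1}y\|^2/D$. Its norm for the tangent kernel is no larger, and both kernels are bounded by one. The interpolant has zero training error and no larger norm than $y$. The Rademacher bound for a kernel ball (Bartlett and Mendelson, 2002) bounds its expected test loss by
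$$C\,\|T^{-1}y\|^2/(D\sqrt{P_2}),\tag{7}$$
with $C$ absolute. For an even polynomial of fixed degree $k$, this is $O(D^k\|y\|^2/\sqrt{P_2})$.

**Orthogonal functions.** Let $H$ be smooth and even, and suppose that $H$ and its gradient vanish on $S$. Put $u=T^{-1}H$. Differentiating $\mathbb E_x[\phi(w\cdot x)u(x)]=|w|H(w/|w|)$ gives
$$\mathbb E_x[\mathbf 1\{w\cdot x>0\}\,x\,u(x)]=0\qquad(w\in S).$$
Thus $u\perp\mathcal F$. For $H\neq0$, it follows that
$$\operatorname{dist}(y,\mathcal F)\ge|\mathbb E_x[yu]|/\|u\|.\tag{8}$$

**Parts 1 and 2.** Let $\chi\ge0$ be smooth, even, nonzero and supported outside $S$. For part 1, take $H=\chi\,T^{-1}y$. Then $\mathbb E_x[yu]=\mathbb E_x[\chi(T^{-1}y)^2]>0$, since a nonzero polynomial on the sphere cannot vanish on an open set. For part 2, take the targets $T^{-1}H$ with $H$ smooth, even and supported outside $S$.

**Part 3.** Take $\chi$ as above with $\chi\le1$, and put $u=\lambda_kT^{-1}(\chi Y_k)$. Then $\mathbb E_x[Y_ku]=\mathbb E_x[\chi Y_k^2]$. By rotation invariance, its mean over $Y_k$ is $\mathbb E_x\chi$.

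Expand $\chi=\sum_i\chi_i$ in even harmonics. The norms $\|\chi_i\|_\infty$ decay faster than any power, and $\chi_iY_k$ has degree at most $k+i$. For any even $I$,
$$\|u\|\le\Big|\frac{\lambda_k}{\lambda_{k+I}}\Big|\,\Big\|\sum_{i\le I}\chi_i\Big\|_\infty+C_D\sum_{i>I}(1+i)^{(D+2)/2}\|\chi_i\|_\infty .$$
Letting $k\to\infty$ and then $I\to\infty$ gives $\|u\|\le1+o(1)$, uniformly in $Y_k$. By (8) and Jensen's inequality, $\liminf_k\mathbb E\,\mathcal L_*(Y_k)\ge(\mathbb E_x\chi)^2$. Now let $\chi$ increase to the indicator of $\mathbb S\setminus S$.

**Rich target training.** If $\mathcal L_*(y)=1$, then $y\perp\mathcal F$. After recentering, the residual is $y$. The population versions of $G$ and $V$ therefore vanish at almost every neuron, and each step of (1) leaves the law unchanged. ∎

## Appendix E: Fourteen Examples

We prove Result 4. Put $u_j=|w_j|$, $p=\max(u_1,u_2)$ and $r=u_1+u_2+u_3$.

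### E.1 Reduced dynamics

By symmetry, the residuals are constant on each row of the table. Hence
$$G_n(w)=\alpha_n\big[\max(u_1,u_3)+\max(u_2,u_3)\big]+\beta_n(u_1+u_2)-\beta_n'u_3,$$
with $(\alpha_0,\beta_0,\beta'_0)=(2,4,3)$. For small $\eta$, each step is piecewise linear with invertible pieces, so almost no neuron lands on a crease. The update is $u_j\mapsto|u_j+s_nv_j|$, where $v_j=\partial G_n/\partial u_j$.

As long as all source outputs are at most $1/100$ in absolute value,
$$v_1,v_2\in[3.9,6.1],\qquad v_3\in[-3.1,1.1],\qquad v_3\le-0.9\ \text{ if }u_3<p,\qquad G_n\ge0.9r.\tag{9}$$
Then $|V_n|\le10$, so the norm of $(u_1,u_2,u_3,z)$ grows by a factor at most $e^{10\tau}$. The outputs are thus at most $2e^{20\tau}/\gamma\le1/100$. By induction, (9) holds until $t_1$.

Fix a neuron. Constants in $O(\eta)$ may depend on $\gamma$, $\tau$ and its initial norm. By (9), $z_n$ increases. There is thus a descent phase ($z<0$) followed by an ascent phase ($z\ge0$), either of which may be empty. One of them lasts at least $5$ in the rescaled time $\gamma t$, and we call it *long*.

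If $r\ge r_*$ throughout a long phase, then $z$ increases at rescaled speed at least $0.9r_*$ without changing sign. The length of that phase is then at least
$$0.9r_*\cdot\tfrac{25}{2}\,(1-O(\eta))\ge11r_*.\tag{10}$$
All rates below are per unit length.

### E.2 A long ascent

Let $r_*$ be the value of $r$ when the ascent begins. By (9), $r$ increases during the ascent, so (10) applies.

The difference $p-u_3$ increases at rate at least $0.8$. After length $1.25r_*+O(\eta)$, it is positive and remains so. At that point $u_3\le5r_*+O(\eta)$. Each later step replaces $u_3$ by at most $\max(u_3-0.9s_n,\,3.1s_n)$. By (10), the final value is $u_3=O(\eta)$.

### E.3 A long descent

Let $p_0$ be the initial value of $p$, and put $\omega=10\max_n|s_n|=O(\eta)$. A descent step replaces $p$ by at most $\max(p-3.9|s_n|,\,6.1|s_n|)$. So once $p\le\omega$, this inequality persists through the descent.

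Suppose that $p>\omega$ throughout the descent. Then $p$ decreases at rate at least $3.9$, and the descent has length at most $p_0/3.9$.

Up to and including the first iterate with $u_3>p$, after length $\ell$ we have $u_3\ge0.9\ell$ and $p\ge p_0-6.1\ell$. Hence $\max(p,u_3)\ge p_0/8$. If such an iterate exists, let $u_*\ge p_0/8$ be its value of $u_3$. The remaining length is at most $u_*/3.9$, and $u_3$ decreases at rate at most $1.1$. So $u_3\ge0.7u_*$ from then on.

In either case, $r\ge p_0/12$ throughout the descent. By (10), its length is at least $11p_0/12>p_0/3.9$, a contradiction.

The descent therefore ends with $u_1,u_2\le\omega$. In the following ascent, $u_1-u_2$ changes only in steps where $u_3$ lies between $u_1$ and $u_2$. At the first such step, $u_3-\min(u_1,u_2)\le\omega$. This difference decreases at rate at least $0.8$, so such steps have total length $O(\eta)$. Hence $|u_1-u_2|=O(\eta)$ at the end.

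### E.4 The lost targets

In both cases, $\min(u_3,|u_1-u_2|)\to0$ as $\eta\to0$. So $q(w)=w_3(w_1^2-w_2^2)$ vanishes on $S$.

The polynomial $y(x)=x_4q(x)$ is harmonic and homogeneous of degree four. Hence $Ty=\lambda_4y$ vanishes on $S$, which means $y\perp\mathcal F_0$.

The even polynomial $q^2$ vanishes on $S$ together with its gradient. By Appendix D, the degree-six polynomial $T^{-1}(q^2)$ is orthogonal to $\mathcal F$. The bounds without pre-training follow from (7). ∎
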